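\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\BR}{\widehat{\mathrm{BR}}{}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{The Cooling Threshold for Smooth Fictitious Play\\ in Regular Potential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study logit smooth fictitious play in finite exact potential games when the players share a deterministic, nonincreasing smoothing parameter $\lambda_n\to0$. Play converges with probability 1 to a pure-strategy Nash equilibrium in almost all such games, of every size, if and only if $\limsup_n\lambda_n\,n\log n=\infty$. Under this condition convergence holds in every regular potential game. When the condition fails, there is an open set of $N\times2$ potential games, for some large $N$, in which the empirical frequencies converge to a completely mixed equilibrium with positive probability.
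\end{abstract}

\section{Introduction}
In a potential game \cite{MS}, a single function records the gain from every unilateral change of action. Such games are a standard model for decentralized control and for parallel discrete optimization. In these applications one wants a learning algorithm to end at a pure Nash equilibrium (NE), since mixed equilibria are generically saddle points of the potential.

Smooth fictitious play (smooth FP) \cite{FK,FL} is a basic algorithm of this kind. Each player draws an action from a logit response, with smoothing parameter $\lambda$, to the empirical frequencies of the others. For fixed $\lambda$, play in a potential game approaches the fixed points of the logit response \cite{HS}. For small $\lambda$, the limit is generically close to a pure NE. This was shown by Hofbauer and Hopkins for two players \cite{HH}, and by Swenson and Poor for $N\times2$ ($N$-player, two-action) games \cite{SP}.

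A fixed $\lambda$ has drawbacks. The limit is never a pure NE, the players make mistakes forever, and how small $\lambda$ must be depends on the game. The natural remedy is to \emph{cool} the algorithm by letting $\lambda=\lambda_n$ decrease to zero. Play then approaches the set of NE \cite{LC}. However, cooling withdraws the noise that drives play away from mixed equilibria. To our knowledge, it has not been known whether any cooling schedule yields pure equilibria in almost all potential games.

The main result of this paper (Theorem~\ref{thm:main}) identifies all the schedules that do. For a deterministic nonincreasing schedule $\lambda_n\to0$, smooth FP converges to a pure NE with probability 1 in almost all exact potential games, with any numbers of players and actions, if and only if
\[
\limsup_{n\to\infty}\ \lambda_n\,n\log n=\infty .
\]
Thus cooling may be arbitrarily slow, it may be somewhat faster than $1/n$, and it need not be tuned to the game. If in addition $\lambda_n\log n\to0$, the players in these games eventually repeat one pure NE forever. This covers $\lambda_n=n^{-\alpha}$ for $0<\alpha\le1$. Every schedule that violates the condition fails on an open set of $N\times2$ games, for one fixed large $N$.

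We prove sufficiency in \emph{regular potential games} \cite{SMKreg}. The usual theorems on avoidance of unstable points \cite{Pem,RT,BBHS} concern a drift that is, or converges to, a fixed smooth vector field. Here the Jacobian of the drift has order $1/\lambda_n$ and the limiting field is discontinuous. We first show that a trajectory converging to a mixed NE must return frequently to states where the players are nearly indifferent. At low temperature, a short run of mistakes at one of these returns causes escape. At high temperature, two independent continuations of the trajectory repel each other. For necessity, we construct games in which simultaneous best responses act as a feedback controller that holds play at a saddle point.

We remark on the origin of some of these ideas. Section~\ref{sec:local} adapts two devices from the study of best-response dynamics by Swenson, Murray and Kar \cite{SMKbr}: projecting away unused actions, and comparing the linear growth rate of the potential with its quadratic size. Pairs of runs were used to prove escape from saddles for gradient descent in \cite{Jin}. That unsmoothed FP can miscoordinate forever in special games goes back to \cite{FK}.

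We also remark that exponential weights, a close relative of smooth FP, is studied with small or decreasing learning rates in \cite{KPT,HCM}. Finally, our threshold resembles Hajek's condition for simulated annealing \cite{Hajek}, with $n\lambda_n$ in the role of the temperature.

Section~\ref{sec:notation} fixes notation, Section~\ref{sec:sfp} defines the algorithm, and Section~\ref{sec:regular} recalls regular games. Sections~\ref{sec:escape} and~\ref{sec:traps} prove the two halves of the main result, which is stated in Section~\ref{sec:main}. Section~\ref{sec:concl} concludes.

\section{Notation}\label{sec:notation}
A game has players $i=1,\dots,N$ with finite action sets $A_i$ and utilities $u_i$ on $A=\prod_iA_i$. It is an (exact) \emph{potential game} if there is $u:A\to\R$ such that, for every $i$, the difference $u_i-u$ does not depend on the action of player $i$. Everything below depends on the game only through $u$, so we identify the game with $u\in\R^A$.

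Let $\Delta_i$ be the set of distributions on $A_i$ and let $\Delta=\prod_i\Delta_i$. Action profiles are identified with vertices of $\Delta$. Let $U$ be the multilinear extension of $u$. The NE are the zeros in $\Delta$ of
\[
G(x):=\sum_i\Big(\max_{a\in A_i}U(a,x_{-i})-U(x)\Big).
\]
An equilibrium is \emph{pure} if it is a vertex, and \emph{mixed} otherwise. For $\lambda>0$, the logit response $\BR^\lambda(x)\in\Delta$ is given by
\[
\BR^\lambda_i(x)(a):=\frac{\exp(U(a,x_{-i})/\lambda)}{\sum_{a'\in A_i}\exp(U(a',x_{-i})/\lambda)}.
\]
The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{Smooth FP with Cooling}\label{sec:sfp}
\subsection{The Algorithm}
\begin{definition}
A \emph{schedule} is a deterministic nonincreasing sequence $\lambda_n>0$ with $\lambda_n\to0$. Its \emph{index} is
\[
\Theta:=\limsup_{n\to\infty}\lambda_n\,n\log n\in[0,\infty].
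\]
\end{definition}
Let the first profile $a_1\in A$ be arbitrary, and let $x_n=\frac1n\sum_{k\le n}a_k\in\Delta$ list the players' empirical frequencies. Given the first $n$ rounds, the players draw the components of $a_{n+1}$ independently, with player $i$ using $\BR_i^{\lambda_n}(x_n)$. We write
\[
\gamma_n:=\frac1{n+1},\qquad \tau_n:=n\lambda_n,\qquad \rho_n:=\lambda_n+\frac1n,
\]
so that $x_{n+1}=x_n+\gamma_n(a_{n+1}-x_n)$. Probability and expectation given the first $n$ rounds are denoted by $\P_n$ and $\E_n$.

\subsection{Martingale Tools}
We use L\'evy's zero-one law: if an event $B$ is determined by the play, then $\P_n(B)\to1$ almost surely on $B$. We also use the following inequality.
\begin{theorem}[Dubins and Savage \cite{DS}]\label{thm:DS}
Let $X_1,X_2,\dots$ be martingale differences with finite conditional variances $s_1,s_2,\dots$. For $\alpha,\beta>0$,
\[
\P\Big(\sum_{k\le n}X_k\ge\alpha+\beta\sum_{k\le n}s_k\ \text{ for some }n\Big)\le\frac1{1+\alpha\beta}.
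\]
\end{theorem}

\section{Regular Potential Games}\label{sec:regular}
Let $x^*$ be an NE. For each player choose a reference action $r_i$ in the support of $x_i^*$. We use coordinates $x=(v,w)$ on $\Delta$, where $v$ lists the probabilities of the other actions in the supports, and $w$ lists those of the actions outside the supports. Thus $x^*=(v^*,0)$.

\begin{definition}
The equilibrium $x^*$ is \emph{regular} if (i) no action outside the support of $x_i^*$ is a best response to $x^*_{-i}$, for any $i$, and (ii) the restricted Hessian $H:=\nabla_v^2U(x^*)$ is invertible. A game is regular if all of its equilibria are.
\end{definition}
For a pure NE, condition (ii) is vacuous and (i) says that the equilibrium is strict.

\begin{theorem}[Swenson, Murray and Kar \cite{SMKreg}]\label{thm:reg}
For any action sets, the potentials that are not regular form a closed subset of $\R^A$ of Lebesgue measure zero. A regular game has finitely many equilibria.
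\end{theorem}

The next lemma is essentially known \cite{LC}. We include the short proof.
\begin{lemma}\label{lem:conv}
In a regular potential game, under any schedule, $x_n$ converges almost surely to an NE.
\end{lemma}
\begin{proof}
The logit response of player $i$ earns within $\lambda\log|A_i|$ of a best response. Hence
\[
\E_nU(x_{n+1})-U(x_n)\ge\gamma_n\big(G(x_n)-C\rho_n\big).
\]
The martingale part of $U(x_n)$ has increments $O(\gamma_n)$, so it converges. Almost surely, then, there is a sequence $W_n=U(x_n)+o(1)$ with $W_{n+1}-W_n\ge\gamma_n(G(x_n)-o(1))$.

Let $I$ be a compact interval of positive length that contains no equilibrium value of $U$. For large $n$, the sequence $W_n$ increases whenever it lies in $I$. Its steps tend to zero, so it crosses $I$ downward only finitely often. There are finitely many equilibrium values, so $W_n$ converges.

Suppose that a limit point of $(x_n)$ is not an NE. Then $G\ge c$ on a ball about it. Since $|x_{n+1}-x_n|\le C\gamma_n$, each late entry into the concentric ball of half the radius is followed by a fixed increase of $W_n$. This is impossible. So the limit set, which is connected, lies in the finite set of NE.
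\end{proof}

\section{Escape from Mixed Equilibria}\label{sec:escape}
Fix a regular mixed equilibrium $x^*$, and let $E$ be the event $\{x_n\to x^*\}$. We show that $\P(E)=0$ when $\Theta$ is large enough. Until Section~\ref{sec:warm}, constants depend only on the game and on $x^*$, although the meaning of ``$n$ large'' may depend on the schedule.

\subsection{Localization}\label{sec:local}
The matrix $H$ is symmetric and invertible. By multilinearity, its entries indexed by two actions of the same player vanish. In particular $H$ has trace zero, and hence a positive eigenvalue. Define
\[
y(x):=H^{-1}\nabla_vU(x),\qquad L:=Dy(x^*),\qquad y_n:=y(x_n).
\]
The entries of $Hy(x)$ are the differences $U(a,x_{-i})-U(r_i,x_{-i})$ for $a\neq r_i$ in the supports. Note that $y(x^*)=0$, $L(v,0)=v$, and $|y_{n+1}-y_n|\le C\gamma_n$.

For a vector $h$ indexed like $v$, put $\psi(h):=\sum_i\log(1+\sum_ae^{h_{ia}})$. The Hessian of $\psi$ is positive definite and block diagonal, with one block for each mixing player. Conditioned on the supports, the logit response is $\nabla\psi(Hy(x)/\lambda)$. By condition (i), near $x^*$ the probability of an action outside the supports is $O(e^{-c/\lambda})$, and its gradient is $O(\lambda^{-1}e^{-c/\lambda})$. Hence, on a fixed neighborhood of $x^*$ and for small $\lambda$,
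\begin{equation}\label{eq:logit}
\BR^\lambda(x)=\big(\nabla\psi(Hy(x)/\lambda),\,0\big)+R_\lambda(x),\qquad |R_\lambda|+|DR_\lambda|\le\lambda^3.
\end{equation}

By convexity, $\ip h{\nabla\psi(h)}\ge\psi(h)-\psi(0)\ge\sum_i\max(0,\max_ah_{ia})-C$. Every action in the supports has positive weight under $x^*$, so
\[
\ip h{\nabla\psi(h)-v^*}\ge c|h|-C.
\]
Write $\E_ny_{n+1}-y_n=\gamma_nb_n$. Then $|b_n|\le C_0$ for a constant $C_0$, and near $x^*$ equation \eqref{eq:logit} gives
\[
b_n=\nabla\psi(Hy_n/\lambda_n)-v^*+O(|x_n-x^*|+\rho_n).
\]
So there are $\varepsilon,c_0,K_0>0$ such that, for large $n$,
\begin{equation}\label{eq:out}
\ip{Hy_n}{b_n}\ge c_0|y_n|\qquad\text{if }|x_n-x^*|\le\varepsilon\text{ and }|y_n|\ge K_0\lambda_n.
\end{equation}

We now build a function that increases at a uniform rate in this region. Let $Q(y)=\ip{Hy}y$, $\beta=c_0/C_0$, and
\[
P(y):=Q(y)^2+\beta^2|y|^4,\qquad \phi(y):=Q(y)P(y)^{-1/4},\qquad\phi(0):=0.
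\]
The function $\phi$ is positively homogeneous of degree one and smooth away from $0$. So it is Lipschitz, with some constant $\Lambda$, and its Hessian is $O(1/|y|)$. Moreover,
\[
\nabla\phi=P^{-1/4}\Big[\Big(2-\frac{Q^2}P\Big)Hy-\frac{\beta^2Q|y|^2}{P}\,y\Big].
\]
Since $Q^2\le P$ and $\beta|Q||y|^2\le P/2$, the inequality in \eqref{eq:out} implies
\[
\ip{\nabla\phi(y_n)}{b_n}\ge \tfrac12c_0P(y_n)^{-1/4}|y_n|\ge c.
\]

Fix a large constant $K\ge K_0$, and call $n$ a \emph{visit} if $|y_n|\le K\rho_n$. Put $\phi_n:=\phi(y_n)$. When $n$ is not a visit, the second-order Taylor remainder in $\phi_{n+1}-\phi_n$ is $O(\gamma_n/K)$. Thus there is $c_1>0$ such that, for large $n$,
\[
\E_n\phi_{n+1}-\phi_n\ge2c_1\gamma_n\qquad\text{if }|x_n-x^*|\le\varepsilon\text{ and $n$ is not a visit.}
\]

The differences $Z_k:=\phi_{k+1}-\E_k\phi_{k+1}$ are $O(\gamma_k)$. By Hoeffding's lemma, for a small constant $c_2>0$, the process $\exp\big(-c_2m\sum_{k=m}^{n-1}(Z_k+c_1\gamma_k)\big)$, $n\ge m$, is a supermartingale. The maximal inequality gives the following for large $m$ and any $s>0$. Outside an event of $\P_m$-probability at most $e^{-c_2ms}$,
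\begin{equation}\label{eq:climb}
\phi_n\ge\phi_m-s+c_1\sum_{k=m}^{n-1}\gamma_k
\end{equation}
for every $n$ such that all $k\in[m,n)$ are non-visits with $|x_k-x^*|\le\varepsilon$.

\begin{lemma}\label{lem:visits}
There is a constant $K'$ such that the following hold almost surely on $E$.
\begin{enumerate}
\item[(a)] There are infinitely many visits. If $m$ is a sufficiently late visit and $m'$ is the next one, then
\[
\log\frac{m'}m\le K'\Big(\lambda_m+\frac{\log m}m\Big),\qquad
\sup_{n\ge m}|y_n|\le K'\Big(\lambda_m+\frac{\log m}m\Big).
\]
\item[(b)] $\phi_m<K'\rho_m$ for all sufficiently large $m$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Take $s=2\log m/(c_2m)$. By Borel--Cantelli, the exceptional event in \eqref{eq:climb} occurs for only finitely many $m$. Since $\phi_n$ is bounded and $\sum\gamma_k=\infty$, there are infinitely many visits on $E$. For consecutive visits $m<m'$, both $|\phi_{m+1}|$ and $|\phi_{m'}|$ are $O(\rho_m)$. Applying \eqref{eq:climb} from $m+1$ to $m'$ gives the first bound. The second follows, because $|y_n|\le K\rho_m+C\log(m'/m)$ on $[m,m']$ and $\lambda_m+(\log m)/m$ is eventually decreasing.

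(b) Suppose that $m$ is large and $\phi_m\ge(\Lambda K+1+1/c_2)\rho_m$. Take $s=1/(c_2m)$. Outside the exceptional event, and while the process stays within $\varepsilon$ of $x^*$, induction with \eqref{eq:climb} gives $\phi_n>\Lambda K\rho_n$, so no visit occurs. If the process stayed there forever, $\phi_n$ would be unbounded. Hence
\[
\P_m\big(|x_n-x^*|\le\varepsilon\text{ for all }n\ge m\big)\le1/e.
\]
The event $E$ is covered by the events $\{|x_n-x^*|\le\varepsilon\text{ for all }n\ge k\}$, $k\ge1$. By L\'evy's law, almost surely on each of them the last inequality holds for only finitely many $m$.
\end{proof}

\subsection{Escape at Low Temperature}
\begin{proposition}\label{prop:cold}
There is a finite $\Theta_0$, depending only on the game and $x^*$, such that $\P(E)=0$ whenever $\Theta>\Theta_0$ and $\liminf_n\tau_n/\log n=0$.
\end{proposition}
\begin{proof}
Let $M\ge1$ be a constant to be fixed below, and set $\Theta_0=6M$.

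\emph{Step 1: choosing time intervals.} Since $\lambda_n$ is nonincreasing, $\tau_l\le2\tau_k$ for $k\le l\le2k$. Along powers of two we therefore have $\liminf\tau_n/\log n=0$ and $\limsup\tau_n\log n>3M$. Call a power of two $n$ \emph{low} if $\tau_n\le(\log n)/(2M)$, and \emph{high} if $\tau_n\ge3M/\log n$. Both kinds occur infinitely often, and every large power of two is of at least one kind. So there are infinitely many low $n$ with $2n$ high. For large $n$ of this form,
\begin{equation}\label{eq:window}
\frac M{\log n}\le\tau_k\le\frac{\log n}M\qquad(n\le k\le2n).
\end{equation}
We consider only these $n$. Since $\lambda_n/\lambda_{2n}\le2\log^2n$, there is an interval $I_n\subset[3n/2,2n]$ of length $n^{3/4}$ on which $\lambda_k$ varies by a factor of at most $2$.

\emph{Step 2: one attempt to escape.} Fix $\nu$ with $Q(\nu)>0$, small enough that $(v^*+\nu,0)\in\Delta$. Let $C_1$ be a large constant, and for a time $m$ put $\ell=\lceil C_1m\rho_m\rceil$. Call $m$ \emph{eligible} if it is a visit, $|x_m-x^*|\le1/C_1$, and $[m,m+\ell]\subset I_n$. By \eqref{eq:window}, $\ell=O(\log n)$.

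At an eligible time, prescribe $\ell$ profiles in the supports whose sum is $\ell(v^*+\nu,0)+O(1)$. The attempt \emph{succeeds} if these profiles are played in the next $\ell$ rounds. In that case
\[
x_{m+\ell}-x_m=\frac\ell{m+\ell}\big((\nu,0)+O(1/C_1)\big).
\]
Since $|y_m|\le(K/C_1)\ell/m$, it follows that
\[
y_{m+\ell}=\frac\ell m\big(\nu+O(1/C_1)+O(\ell/m)\big).
\]
Fix $C_1$ large enough. Then, for large $n$, success gives $\phi_{m+\ell}\ge\frac\ell{2m}\phi(\nu)\ge K'\rho_{m+\ell}$.

During the attempt, $|y_k|\le C\rho_m$ and $\lambda_k\ge\lambda_m/2$, and all best responses lie in the supports. So each prescribed profile has conditional probability at least $\exp(-C\rho_m/\lambda_m)$. By \eqref{eq:window}, the attempt succeeds with conditional probability at least
\[
\exp\big(-C_2(\tau_m+1)^2/\tau_m\big)\ge\exp\big(-2C_2(\tau_m+1/\tau_m)\big)\ge n^{-4C_2/M},
\]
where $C_2\ge1$ does not depend on $M$. Fix $M=16C_2$.

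\emph{Step 3: repeated attempts.} Start each attempt at the first eligible time after the previous attempt has ended. The probability that $\lceil\sqrt n\rceil$ attempts are started in $I_n$ and all of them fail is at most $\exp(-n^{1/4})$. Almost surely, this happens for only finitely many $n$.

On $E$, however, it almost surely happens for all large $n$ under consideration. By Lemma~\ref{lem:visits}(a) there is a visit in $[n,3n/2]$, and by \eqref{eq:window} the subsequent gaps between visits are $O(\log n)$ up to time $2n$. So enough attempts are started. By Lemma~\ref{lem:visits}(b), they all fail. Hence $\P(E)=0$.
\end{proof}

\subsection{Escape at High Temperature}\label{sec:warm}
\begin{proposition}\label{prop:warm}
If $\liminf_n\tau_n/\log n>0$, then $\P(E)=0$.
\end{proposition}
\begin{proof}
Constants may now depend on the schedule. By Lemma~\ref{lem:visits}(a), there is a constant $R$ such that, almost surely on $E$, every late visit $m$ and its successor $m'$ satisfy
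\begin{equation}\label{eq:R}
\log(m'/m)\le R\lambda_m,\qquad\sup_{n\ge m}|y_n|\le R\lambda_m.
\end{equation}
Given $D>0$, put $\bar m:=\lfloor m^{1+D\lambda_m}\rfloor$, and call $m$ \emph{steady} if $\lambda_{\bar m}\ge\lambda_m/2$. We will find $D,\varepsilon'>0$ such that, for all large steady $m$,
\begin{equation}\label{eq:claim}
\P_m\big(|x_n-x^*|\le\varepsilon'\text{ and }|y_n|\le R\lambda_m\text{ for all }n\ge m\big)\le2^{-1/2}.
\end{equation}

\emph{Step 1: \eqref{eq:claim} suffices.} Let $m$ be a late visit that is not steady, and let $m^+$ be the first visit at or after $\bar m$. By \eqref{eq:R},
\[
m^+>m,\qquad\lambda_{m^+}<\lambda_m/2,\qquad\log m^+\le\big(1+(D+R)\lambda_m\big)\log m.
\]
If no late visit were steady, iterating would give a bounded, strictly increasing sequence of integers. So, almost surely on $E$, there are infinitely many steady visits.

Let $E_k$ be the event that $|x_n-x^*|\le\varepsilon'$ for all $n\ge k$ and that the second bound in \eqref{eq:R} holds at every visit $m\ge k$. These events cover $E$ up to a null set. At a large steady visit $m\ge k$, inequality \eqref{eq:claim} gives $\P_m(E_k)\le2^{-1/2}$. L\'evy's law now shows that $\P(E\cap E_k)=0$ for every $k$.

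\emph{Step 2: two copies.} Fix a large steady $m$ and the first $m$ rounds, and write $\lambda=\lambda_m$. Let $x_n$ and $x_n'$ be independent continuations. Let $T$ be the first time $n\ge m$ at which either copy violates one of the two bounds in \eqref{eq:claim}, or $\bar m$ if that is earlier. From here on, conditioning is on both copies, and the constants $c,C$ do not depend on $D$. Put
\[
z_n:=x_n-x_n',\qquad e_n:=Lz_n,\qquad\omega_n:=\text{the $w$-part of }z_n.
\]
Then $|z_n|^2$ is comparable to $|e_n|^2+|\omega_n|^2$.

Let $m\le n<T$. We have $y_n-y_n'=e_n+O(\varepsilon'|z_n|)$. The points $Hy_n/\lambda_n$ and $Hy_n'/\lambda_n$ lie in a fixed ball, on which $\nabla^2\psi$ is uniformly positive definite. Take $m$ so large that $\lambda\le\varepsilon'$. Then \eqref{eq:logit} gives
\begin{align*}
\E_ne_{n+1}-e_n&=\frac{\gamma_n}\lambda\big(\Sigma_nHe_n+O(\varepsilon'|z_n|)\big),\\
\E_n\omega_{n+1}-\omega_n&=\gamma_n\big(-\omega_n+O(\lambda^3|z_n|)\big).
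\end{align*}
Here $\Sigma_n$ is $\lambda/\lambda_n$ times an average of $\nabla^2\psi$ over a segment, so it is symmetric with eigenvalues in $[c,C]$.

An action outside the supports is drawn with probability $O(\lambda^3)$, and the players draw independently. Hence
\[
\operatorname{Cov}_n(e_{n+1})=\gamma_n^2\big(\Sigma_n'+O(\lambda^3)\big),\qquad
\operatorname{Cov}_n(\omega_{n+1})=O(\gamma_n^2\lambda^3),
\]
where $\Sigma_n'=\nabla^2\psi(Hy_n/\lambda_n)+\nabla^2\psi(Hy_n'/\lambda_n)$. This matrix is block diagonal, while the diagonal blocks of $H$ vanish. Therefore $\operatorname{tr}(H\Sigma_n')=0$. Also $\operatorname{tr}\Sigma_n'\ge c$.

\emph{Step 3: a submartingale.} For a small constant $\eta>0$, define
\[
V_n:=\ip{He_n}{e_n}+\eta|e_n|^2-|\omega_n|^2/\lambda.
\]
Then $V_m=0$ and $V_n\le C|z_n|^2\le C$. By Step 2, for $m\le n<T$ the drift $\mu_n:=\E_nV_{n+1}-V_n$ is at least
\[
\frac{\gamma_n}\lambda\Big(c|e_n|^2+2|\omega_n|^2-C\Big(\eta+\varepsilon'+\frac{\gamma_n}\lambda\Big)|z_n|^2\Big)+\gamma_n^2(c\eta-C\lambda^2).
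\]
Fix $\eta$ and $\varepsilon'$ small. Since $\gamma_n/\lambda\le1/\tau_m\to0$, for large $m$ we get
\begin{equation}\label{eq:mu}
\mu_n\ge c\Big(\frac{\gamma_n}\lambda|z_n|^2+\gamma_n^2\Big).
\end{equation}

The first two terms of $V_n$ change by $O(\gamma_n|z_n|+\gamma_n^2)$ in one round. The quantity $|\omega_{n+1}|^2$ equals $(1-\gamma_n)^2|\omega_n|^2$ except on an event of probability $O(\lambda^3)$, where the difference is $O(\gamma_n|z_n|+\gamma_n^2)$. Therefore
\[
\operatorname{Var}_n(V_{n+1})\le C(\gamma_n^2|z_n|^2+\gamma_n^4)\le\sigma\mu_n,\qquad\sigma:=C_3\lambda/m,
\]
for a constant $C_3$. Put $B_n:=\sum_{k=m}^{n-1}\mu_k$. Apply Theorem~\ref{thm:DS}, with parameters $2\sigma$ and $1/(2\sigma)$, to the martingale $B_n-V_n$ stopped at $T$. With probability at least $1/2$,
\begin{equation}\label{eq:good}
V_n\ge B_n/2-2\sigma\qquad(m\le n\le T).
\end{equation}

\emph{Step 4: growth.} Suppose that \eqref{eq:good} holds and $T=\bar m$. Let $n_1=m+\lceil C_4\tau_m\rceil$, which is less than both $2m$ and $\bar m$ for large $m$. For a suitable constant $C_4$, the term $\gamma_n^2$ in \eqref{eq:mu} gives $B_{n_1}\ge8\sigma$. From then on $V_n\ge B_n/4$. The other term in \eqref{eq:mu} now gives $B_{n+1}\ge(1+c\gamma_n/\lambda)B_n$. Hence
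\[
\log\frac{B_{\bar m}}{8\sigma}\ge\frac{c_3}\lambda\log\frac{\bar m}{n_1}\ge c_3(D\log m-C),
\]
with $c_3>0$ independent of $D$. Take $D=3/c_3$. Since $\sigma\ge m^{-2}$, we obtain $V_{\bar m}\ge B_{\bar m}/4\ge cm$, which is impossible for large $m$.

So $T<\bar m$ with probability at least $1/2$. The copies are independent, so the square of the probability in \eqref{eq:claim} is at most $1/2$.
\end{proof}

\section{Traps Under Fast Cooling}\label{sec:traps}
In this section every player has actions $\{0,1\}$, so $\Delta=[0,1]^N$. We write $|\cdot|$ for the maximum norm and $e_i$ for the coordinate vectors. The local notation of Section~\ref{sec:escape} is no longer in force.

Near an interior equilibrium $p$ with Hessian $H$, the vector $n(x_n-p)$ moves by $a_{n+1}-p$ in each round. At low temperature, the actions follow the signs of $H$ times this vector. We seek a robustly bounded system of this type, at first allowing a periodic input.

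\begin{definition}
Let $H$ be symmetric with zero diagonal, let $p\in(0,1)^N$, and let $b(t)\in\R^N$ be periodic. A \emph{$\delta$-orbit} of $(H,p,b)$ is a sequence
\[
\xi(t+1)=\xi(t)+a(t)-p+r(t),\qquad a(t)\in\{0,1\}^N,\quad|r(t)|\le\delta,\quad t\ge0,
\]
in which $a_i(t)=1$ if the \emph{signal} $(H\xi(t)+b(t))_i$ exceeds $\delta$, and $a_i(t)=0$ if it is below $-\delta$. The triple is a \emph{trap} at $\xi^\circ$ if there are $\delta,R>0$ such that every $\delta$-orbit with $|\xi(0)-\xi^\circ|\le\delta$ satisfies $|\xi(t)|\le R$ for all $t$.
\end{definition}
A finite $\delta$-orbit can always be extended, so the bound applies to finite orbits as well.

\subsection{A Trap with Periodic Input}
We choose $H$ so that the lattice $H\Z^N$ is very fine, although the columns of $H$ are not small. One action then sends a clear message to the other players, and they can answer it with a small correction of either sign.

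\begin{lemma}\label{lem:core}
There is a trap $(H,p,b)$ at $0$ with $H$ invertible.
\end{lemma}
\begin{proof}
The players are the pairs $(k,j)$ with \emph{class} $k\in\{1,2,3,4\}$ and $j\in\{0,\dots,16\}$. Split $\{1,\dots,16\}$ into pairs $\{j,j^*\}$. Let $q$ be a large integer, and put $\omega_0=1+1/q$ and $\omega_j=1$ for $j\ge1$. Define
\[
z_k(\xi):=\sum_j\omega_j\xi_{kj},\qquad
(H\xi)_{kj}:=-\omega_j\sum_{l\ne k}z_l(\xi)+q^{-2}\xi_{kj^*},
\]
where the last term is absent for $j=0$. This matrix is symmetric with zero diagonal. It is invertible: the rows $(k,0)$ determine the four numbers $z_k$, the other rows then determine $\xi_{kj}$ for $j\ge1$, and these determine $\xi_{k0}$.

\emph{Step 1: small corrections.} Fix a player $i$, and let $\bar g=-\frac14H^{-1}e_i$. Solving as just described gives $|z_k(\bar g)|\le\frac14$, and $q^{-2}|\bar g_{kj}|\le\frac14$ for $j\ge1$. We round $\bar g$ to an integer vector $g^i$. For $j\ge2$, take the nearest integer. Choose $g^i_{k0}$ within $q$ of $\bar g_{k0}$ so that $\omega_0g^i_{k0}-z_k(\bar g)$ is within $1/q$ of an integer. Then choose $g^i_{k1}$ so that $|z_k(g^i)-z_k(\bar g)|\le1/q$. We have $|g^i-\bar g|=O(q)$, and hence
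\begin{equation}\label{eq:corr}
Hg^i=-\tfrac14e_i+O(1/q).
\end{equation}

\emph{Step 2: legal paths.} Call a step $\zeta\to\zeta+d$, with $d\in\{-1,0,1\}^N$, \emph{legal} if $d_\iota(H\zeta)_\iota\ge1$ for every player $\iota$ with $d_\iota\ne0$. We construct a legal path from $e_i$ to $g^i$.

First join $e_i$ to $g^i$ by unit steps, monotonically in each coordinate and one class at a time. While both upward and downward steps remain in class $k$, step down if $z_k\ge0$ and up otherwise. When only one kind remains, $z_k$ moves monotonically to its final value. Every point $\zeta$ of this path satisfies $|z_k(\zeta)|\le2$, and $q^{-2}|\zeta_{kj}|\le1$ for $j\ge1$. So $|H\zeta|\le13$.

Let $F$ be the indicator vector of the players with $j\ge1$ in two classes that do not contain $i$. Define $F'$ in the same way from the other two classes. All entries of $HF$ and $HF'$ are at most $-15$. Hence every step with $d\ge0$ is legal at $\zeta-F$, and every step with $d\le0$ is legal at $\zeta+F'$.

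The step $e_i\to e_i-F$ is legal, since $He_i\le-1$ on the support of $F$. Now follow the unit-step path shifted by $-F$. Its upward steps are legal. Replace each downward step $\zeta\to\zeta'$ by the legal steps
\[
\zeta-F\ \to\ \zeta+F'\ \to\ \zeta'+F'\ \to\ \zeta'-F.
\]
Finish with $g^i-F\to g^i$.

\emph{Step 3: the input.} A period consists of one \emph{stage} for each player $i$, then a round in which all are to play $1$, and then a round in which all are to play $0$. Stage $i$ has a \emph{test round}, followed by one round for each step $d$ of the legal path. It has two scripts. Write $d=d^+-d^-$ in positive and negative parts.
\begin{itemize}
\item Script $+$ plays $e_i$ in the test round and $d^+$ in the round of step $d$.
\item Script $-$ plays $0$ in the test round and $d^-$ in the round of step $d$.
\end{itemize}
The running difference between the scripts follows the legal path and ends at $g^i$.

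Let $p$ be the average profile over a period when each script has weight $\frac12$. The last two rounds ensure that $p\in(0,1)^N$. Let $a^-(t)$ be the play when script $-$ is always used, and put
\[
\bar\xi(t):=\sum_{s<t}(a^-(s)-p)+\tfrac12\sum g^i,
\]
where the second sum runs over the stages completed before round $t$. This sequence is periodic. Let $M$ exceed by $2$ all values of $|H\zeta|$ on the legal paths. Set $b(t):=-H\bar\xi(t)+\beta(t)$, where
\[
\beta_\iota(t):=\begin{cases}
0&\text{in the test round of stage }\iota,\\
-d_\iota/2&\text{in the round of a step $d$ with }d_\iota\ne0,\\
M&\text{in the round in which all are to play }1,\\
-M&\text{otherwise.}
\end{cases}
\]

\emph{Step 4: boundedness.} Consider a $\delta$-orbit with $|\xi(0)|\le\delta\le\frac1{32}$ that has followed the scripts before round $t$. Define
\[
\theta(t):=H\Big(\xi(0)+\sum_{s<t}r(s)+\tfrac12\sum\pm g^i\Big),
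\]
where each completed stage carries the sign of the script used. The vector of signals is $\theta(t)+\beta(t)$, plus $H\zeta$ if script $+$ is in progress at the point $\zeta$ of its path. Suppose that $|\theta(t)|\le\frac14$. A player with $d_\iota\ne0$ then has a signal of size at least $\frac14$. Its sign is $-d_\iota$ under script $-$ and, by legality, $d_\iota$ under script $+$. A tested player selects the script by its action, and all remaining actions are forced by $\pm M$. So the scripts are followed in round $t$ as well.

Stage $i$ uses script $+$ only if $\theta_i\ge-\delta$ at the test, and script $-$ only if $\theta_i\le\delta$. By \eqref{eq:corr}, its completion changes $\theta_i$ by $-\frac18$ or $+\frac18$ respectively, up to $O(1/q)$. Choose $q$ large and then $\delta$ small, so that $|\theta(0)|\le\frac1{32}$ and all changes of $\theta_i$ other than these jumps of $\frac18$ total at most $\frac1{32}$ in any stretch of one period. By induction, $|\theta_i|\le\frac3{16}$ at each test of $i$, and $|\theta_i|\le\frac7{32}<\frac14$ at all times. Since $H$ is invertible, the orbit is uniformly bounded.
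\end{proof}

\subsection{Removing the Input}
We now add players who generate the input themselves. They form several clocks with coprime periods. Each clock player corrects its own drift only at rare times, specified by the other clocks, so that few corrections occur at once.

\begin{proposition}\label{prop:trap}
There is a trap $(H,p,0)$ with $H$ invertible.
\end{proposition}
\begin{proof}
Let $(H_0,p_0,b)$ be the trap of Lemma~\ref{lem:core}, with $N_0$ players, period $P_0\ge3$, and constants $\delta_0,R_0$. Since $H_0$ is nonzero with trace zero, there is $f\in\R^{N_0}$ with $f^TH_0f=1$. Let $P_1,\dots,P_h$ be the first $h$ primes above $P_0$, and put
\[
S:=\sum_{k=0}^hP_k,\qquad\Pi:=\prod_{k=0}^hP_k,\qquad n_k:=\Pi/P_k.
\]
By Chebyshev's bound $S=O(h^3)$, while $n_k\ge2^h$. So $\min_kn_k$ eventually exceeds any fixed power of $S$. We take $h$ large, and then $\delta$ sufficiently small depending on $h$. Implied constants do not depend on $h$.

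\emph{Step 1: the players.} Enlarge $\R^{N_0}$ by basis vectors $e_{k,s}$, for $0\le k\le h$ and $s\in\Z/P_k\Z$. Give the enlarged space the symmetric bilinear form $[\cdot,\cdot]$ with matrix $H_0\oplus(-I)$. Each player $j$ receives a vector $v_j$ in this space and a frequency $p_j$. We set $H_{jj'}=[v_j,v_{j'}]$ for $j\ne j'$, and $H_{jj}=0$. At a state $Y$, the signal of player $j$ is then
\begin{equation}\label{eq:signal}
(HY)_j=[v_j,X]-[v_j,v_j]Y_j,\qquad X:=\sum_{j'}Y_{j'}v_{j'}.
\end{equation}
There are three kinds of players.
\begin{itemize}
\item \emph{Core players} $i\le N_0$ have frequency $(p_0)_i$ and vector
\[
v_i=e_i+\alpha_ie_{i'}-S^{-3}\sum_{s\in\Z/P_0\Z}b_i(s)e_{0,s}.
\]
Here $i'$ is any index with $(H_0)_{ii'}\ne0$, and $\alpha_i=O(S^{-6})$ is chosen so that $[v_i,v_i]=0$.
\item \emph{Regulators} $(k,s)$ have frequency $\frac14$ and vector $v=S^{-2}(e_{k,s}+f)$. Again $[v,v]=0$.
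\item \emph{Clock players} $j=(k,s,\pm,\sigma)$, with $\sigma\in\prod_{l\ne k}\Z/P_l\Z$, have frequency $1/P_k+1/(2\Pi)$ and vector $v_j=\hat v_j/(2n_k)$, where
\[
\hat v_j=S^3(e_{k,s+1}-e_{k,s}\pm2f)+S\sum_{l\ne k}\ \sum_{s'\ne\sigma_l}e_{l,s'}.
\]
Here $[\hat v_j,\hat v_j]=2S^6-O(S^3)>0$.
\end{itemize}
Modulo the regulators' vectors, $e_{k,s}\equiv-f$ and $v_i\equiv e_i+O(S^{-3})$. So the vectors of the core players and the regulators form a basis.

Let $X^\circ(t):=S^3\sum_ke_{k,t}$. Let $Y^\circ$ be the state that has $X=X^\circ(0)$ and vanishes on the clock players. For a $\delta$-orbit $Y(t)$ starting within $\delta$ of $Y^\circ$, write
\[
X(t)=X^\circ(t)+\xi(t)+\eta(t),
\]
with $\xi\in\R^{N_0}$ and $\eta$ in the span of the $e_{k,s}$. For a clock player put $T_j:=[\hat v_j,\hat v_j]Y_j/(2n_k)$. We prove by induction that
\begin{equation}\label{eq:inv}
|\xi|\le R_0,\qquad|\eta|\le C_1+2,\qquad|T_j|\le C_2S^3+2.
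\end{equation}
Here $C_1=\max_{|\xi|\le R_0}|[f,\xi]|$. The constant $C_2$ is independent of $h$ and is such that the first two bounds imply $|[\hat v_j,\xi+\eta]|\le C_2S^3$. Initially all three quantities are as small as we wish. Assume that \eqref{eq:inv} holds up to time $t$.

\emph{Step 2: the clock players.} By \eqref{eq:signal}, the signal of $j=(k,s,\pm,\sigma)$, multiplied by $2n_k$, is
\[
S^6\big(\ones_{\{t\equiv s\}}-\ones_{\{t\equiv s+1\}}\big)-S^4\,\#\{l\ne k:t\not\equiv\sigma_l\}+[\hat v_j,\xi+\eta]-T_j.
\]
The congruences are modulo $P_k$ and $P_l$ respectively. Call $t$ \emph{free} for $j$ if $t\not\equiv s,s+1$ and $t\equiv\sigma_l$ for all $l\ne k$. At a time that is not free, $j$ plays $1$ exactly when $t\equiv s$. At a free time, it plays $0$ if $T_j>C_2S^3+1$, and $1$ if $T_j<-C_2S^3-1$.

By the Chinese remainder theorem, any $\Pi$ consecutive rounds contain exactly $P_k-2\ge1$ free times. Over these rounds, $Y_j$ changes by the number of free times at which $j$ plays $1$, minus $\frac12$, up to an error $\Pi\delta<\frac12$. Over at most $\Pi$ rounds, $Y_j$ changes by at most $P_k+1$, so $T_j$ changes by at most $S^6(P_k+1)/n_k<1$.

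Suppose that $T_j(t+1)>C_2S^3+2$. Then $t+1>\Pi$, and $T_j$ exceeded $C_2S^3+1$ throughout the preceding $\Pi$ rounds. So $T_j$ decreased over those rounds, contrary to the induction hypothesis. The lower bound is proved in the same way.

\emph{Step 3: the increments.} For fixed $k$ and $s$, the vectors of the $2n_k$ clock players sum to $S^3(e_{k,s+1}-e_{k,s})$ plus a vector that does not depend on $s$. Hence the actions at times that are not free, minus the frequencies $1/P_k$, contribute exactly $X^\circ(t+1)-X^\circ(t)$ to the increment of $X$. At most $2S$ clock players are free at once. Their actions, together with the extra frequencies $1/(2\Pi)$, contribute $O(S^4/\min_kn_k)=O(S^{-3})$. Therefore
\begin{align}
\xi(t+1)-\xi(t)&=a_{\rm core}(t)-p_0+O(S^{-1}),\label{eq:xi}\\
\eta_{k,s}(t+1)-\eta_{k,s}(t)&=S^{-2}\big(a_{k,s}(t)-\tfrac14\big)+O(S^{-3}),\label{eq:eta}
\end{align}
where $a_{\rm core}$ and $a_{k,s}$ are the actions of the core players and of regulator $(k,s)$. The same equations hold at all earlier times.

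\emph{Step 4: the other players.} The signal of core player $i$ is $(H_0\xi(t)+b(t))_i+O(S^{-3})$. By \eqref{eq:xi}, $\xi$ is a $\delta_0$-orbit of $(H_0,p_0,b)$ up to time $t+1$. Thus $|\xi(t+1)|\le R_0$.

The signal of regulator $(k,s)$ is $S^{-2}\big([f,\xi]-\eta_{k,s}-S^3\ones_{\{t\equiv s\}}\big)$. If $\eta_{k,s}>C_1+1$, the regulator plays $0$, and $\eta_{k,s}$ decreases by \eqref{eq:eta}. If $\eta_{k,s}<-C_1-1$, it plays $1$ unless $t\equiv s$, so $\eta_{k,s}$ increases over any two consecutive such rounds. The steps are $O(S^{-2})$, so $|\eta(t+1)|\le C_1+2$. This completes the induction.

By \eqref{eq:inv}, both $X$ and the clock players' coordinates are uniformly bounded. The other players' vectors form a basis, so $|Y(t)|\le R$ for some $R$.

Finally, invertible matrices are dense among symmetric matrices with zero diagonal, since the determinant is not identically zero there. If $H'$ is such a matrix close enough to $H$, then by induction every $(\delta/2)$-orbit of $(H',p,0)$ starting within $\delta/2$ of $Y^\circ$ is a $\delta$-orbit of $(H,p,0)$. So we may take $H$ invertible.
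\end{proof}

\subsection{Trapping Smooth FP}
\begin{proposition}\label{prop:fail}
There are an integer $N$, a nonempty open set $\mathcal W$ of $N\times2$ potentials, and $c_*>0$ with the following property. If $u\in\mathcal W$, $\kappa>0$ and $\Theta<c_*\kappa$, then smooth FP in the game $\kappa u$ converges to a completely mixed NE with positive probability, from every first profile.
\end{proposition}
\begin{proof}
Let $(H,p,0)$ be the trap of Proposition~\ref{prop:trap}, at $Y^\circ$ and with constants $\delta,R$. Put $u^\circ(a)=\frac12(a-p)^TH(a-p)$. Since $H$ has zero diagonal, the multilinear extension of $u^\circ$ is given by the same formula. By the implicit function theorem, for each $u$ near $u^\circ$ the function $U$ has an interior critical point $p(u)$, which depends continuously on $u$. This point is a completely mixed NE. On a small enough neighborhood of $u^\circ$ we have $|p(u)-p|\le\delta$ and, by Taylor's theorem,
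\begin{equation}\label{eq:taylor}
\big|n\nabla U(p(u)+Y/n)-HY\big|\le\delta/2\qquad\text{for }|Y|\le R\text{ and large }n.
\end{equation}

Adding small linear terms to $u^\circ$ moves $p(u)$ to any nearby point. So we may find $u$ for which $1,p_1(u),\dots,p_N(u)$ are rationally independent. By Kronecker's theorem, some $n$ then satisfies
\begin{equation}\label{eq:kron}
\operatorname{dist}\big(np(u)+Y^\circ,\Z^N\big)<\delta.
\end{equation}
With this $n$ fixed, \eqref{eq:kron} persists on an open set $\mathcal W$ of potentials inside our neighborhood. Every orbit of a torus rotation is recurrent. So for each $u\in\mathcal W$, inequality \eqref{eq:kron} holds for infinitely many $n$.

Run smooth FP in the game $\kappa u$, and put $Y_n:=n(x_n-p(u))$. Then $Y_{n+1}=Y_n+a_{n+1}-p(u)$. Take a large $n_0$ satisfying \eqref{eq:kron}. The nearby integer vector has all entries strictly between $0$ and $n_0$, and every continuation of play has positive probability. Hence $|Y_{n_0}-Y^\circ|\le\delta$ with positive probability.

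Set $c_*=\delta/4$, so that $\tau_n\le\kappa\delta/(4\log n)$ for large $n$. Suppose that $|Y_n|\le R$ and $|(HY_n)_i|>\delta$. By \eqref{eq:taylor}, player $i$ acts against the sign of $(HY_n)_i$ with conditional probability at most
\[
\exp\big(-\kappa\delta/(2\tau_n)\big)\le n^{-2}.
\]
Until the first such action, $(Y_{n_0+t})_{t\ge0}$ is a $\delta$-orbit and so is bounded by $R$. With conditional probability at least $1-N\sum_{n\ge n_0}n^{-2}>0$, no such action ever occurs. In that case $x_n\to p(u)$.
\end{proof}

\section{Main Result}\label{sec:main}
We can now characterize the schedules that select pure equilibria.

\begin{theorem}\label{thm:main}
Let $\lambda_n>0$ be deterministic and nonincreasing, with $\lambda_n\to0$. The following statements about logit smooth FP are equivalent.
\begin{enumerate}
\item[(i)] $\limsup_n\lambda_n\,n\log n=\infty$.
\item[(ii)] In every regular finite exact potential game, and from every first profile, $x_n$ converges to a pure NE with probability 1.
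\item[(iii)] The same conclusion holds in Lebesgue almost every exact potential game of every size.
\item[(iv)] The same conclusion holds in Lebesgue almost every $N\times2$ exact potential game, for every $N$.
\end{enumerate}
If (i) holds and $\lambda_n\log n\to0$, then in every regular potential game the realized profile $a_n$ is eventually equal to a single pure NE, with probability 1.
\end{theorem}
\begin{proof}
Assume (i). By Lemma~\ref{lem:conv}, $x_n$ converges to one of finitely many equilibria. Each mixed one has probability zero, by Proposition~\ref{prop:cold} if $\liminf\tau_n/\log n=0$ and by Proposition~\ref{prop:warm} otherwise. This proves (ii). Theorem~\ref{thm:reg} shows that (ii) implies (iii), and (iii) contains (iv). If (i) fails, Proposition~\ref{prop:fail} with $\kappa>\Theta/c_*$ shows that the conclusion fails on the open set $\kappa\mathcal W$, so (iv) is false.

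For the last statement, note that the limit is a strict equilibrium. Near it, any other profile is drawn with conditional probability at most $Ce^{-c/\lambda_n}$. This is summable when $\lambda_n\log n\to0$, and the conditional Borel--Cantelli lemma applies.
\end{proof}

\begin{remark}
For a single regular game, the proof needs only that $\Theta$ exceed a finite constant. So in each regular game in $\mathcal W$, the schedule $\lambda_n=c/(n\log(n+1))$ reaches a pure NE almost surely when $c$ is large, and fails to do so with positive probability when $c$ is small.
\end{remark}

\begin{remark}
With two players, the algorithm is exponential weights against the opponent's realized actions, with learning rate $1/\tau_n$. For $\lambda_n=n^{-\alpha}$ and $0<\alpha<1$, it has no regret against an arbitrary opponent \cite[Theorem 1.8]{BF}. By Theorem~\ref{thm:main}, the same rule in self-play almost surely settles on a pure NE after finitely many rounds, in almost every two-player potential game.
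\end{remark}

\section{Conclusions}\label{sec:concl}
With fixed smoothing, smooth FP can only reach a neighborhood of a pure equilibrium. We have shown that a nonincreasing cooling schedule yields exact pure equilibria in almost all potential games of every size precisely when $\lambda_n$ is not $O(1/(n\log n))$. The games that show necessity have a very large number of players. We have not determined the smallest size for which the condition is necessary, and for small games it may be possible to cool faster. It would also be interesting to find the corresponding threshold for smoothed responses other than the logit.

\begin{thebibliography}{99}
\bibitem{MS} D. Monderer and L. S. Shapley, ``Potential games,'' \emph{Games Econ. Behav.}, vol. 14, pp. 124--143, 1996.
\bibitem{FK} D. Fudenberg and D. M. Kreps, ``Learning mixed equilibria,'' \emph{Games Econ. Behav.}, vol. 5, pp. 320--367, 1993.
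\bibitem{FL} D. Fudenberg and D. K. Levine, ``Consistency and cautious fictitious play,'' \emph{J. Econ. Dyn. Control}, vol. 19, pp. 1065--1089, 1995.
\bibitem{HS} J. Hofbauer and W. H. Sandholm, ``On the global convergence of stochastic fictitious play,'' \emph{Econometrica}, vol. 70, pp. 2265--2294, 2002.
\bibitem{HH} J. Hofbauer and E. Hopkins, ``Learning in perturbed asymmetric games,'' \emph{Games Econ. Behav.}, vol. 52, pp. 133--152, 2005.
\bibitem{SP} B. Swenson and H. V. Poor, ``Smooth fictitious play in $N\times2$ potential games,'' arXiv:1912.00251, 2019.
\bibitem{LC} D. S. Leslie and E. J. Collins, ``Generalised weakened fictitious play,'' \emph{Games Econ. Behav.}, vol. 56, pp. 285--298, 2006.
\bibitem{SMKreg} B. Swenson, R. Murray, and S. Kar, ``Regular potential games,'' \emph{Games Econ. Behav.}, vol. 124, pp. 432--453, 2020.
\bibitem{Pem} R. Pemantle, ``Nonconvergence to unstable points in urn models and stochastic approximations,'' \emph{Ann. Probab.}, vol. 18, pp. 698--712, 1990.
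\bibitem{RT} O. Raimond and P. Tarr\`es, ``Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes,'' arXiv:2311.02978, 2023.
\bibitem{BBHS} A. Barakat, P. Bianchi, W. Hachem, and S. Schechtman, ``Stochastic optimization with momentum: Convergence, fluctuations, and traps avoidance,'' \emph{Electron. J. Stat.}, vol. 15, pp. 3892--3947, 2021.
\bibitem{SMKbr} B. Swenson, R. Murray, and S. Kar, ``On best-response dynamics in potential games,'' \emph{SIAM J. Control Optim.}, vol. 56, pp. 2734--2767, 2018.
\bibitem{Jin} C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan, ``How to escape saddle points efficiently,'' in \emph{Proc. ICML}, 2017.
\bibitem{KPT} R. Kleinberg, G. Piliouras, and \'E. Tardos, ``Multiplicative updates outperform generic no-regret learning in congestion games,'' in \emph{Proc. STOC}, 2009.
\bibitem{HCM} A. H\'eliou, J. Cohen, and P. Mertikopoulos, ``Learning with bandit feedback in potential games,'' in \emph{Proc. NeurIPS}, 2017.
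\bibitem{Hajek} B. Hajek, ``Cooling schedules for optimal annealing,'' \emph{Math. Oper. Res.}, vol. 13, pp. 311--329, 1988.
\bibitem{DS} L. E. Dubins and L. J. Savage, ``A Tchebycheff-like inequality for stochastic processes,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 53, pp. 274--275, 1965.
\bibitem{BF} M. Bena\"im and M. Faure, ``Consistency of vanishingly smooth fictitious play,'' \emph{Math. Oper. Res.}, vol. 38, pp. 437--450, 2013. Numbering as in arXiv:1105.1690.
\end{thebibliography}

\end{document}
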